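# COMMON SOLUTIONS TO SYSTEMS OF VECTOR VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS: SHARP ENTROPY RATES AND A CRITICAL LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djafari-Rouhani, Kazmi and Farid approximated, without a rate, a common solution of monotone split mixed vector variational inequalities, multivalued variational inequalities and nonexpansive fixed point problems on compact convex subsets of Hilbert spaces. Assuming that a solution exists, we give a scheme that converges strongly to the same point and needs neither compactness nor proper quasiconvexity. Compactness instead governs the speed. If the entropy numbers of the constraint set are $O(k^{-\alpha})$, the residual after $n$ evaluations of the mappings and their resolvents is $O(n^{-\alpha-1/2})$ for $\alpha\ne1/2$ and $O(n^{-1}\ln n)$ for $\alpha=1/2$. In the worst case over such sets, no deterministic method improves these orders. In particular, the logarithm is necessary.

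**Key Words and Phrases:** split mixed vector variational inequality, common fixed point, centroid method, entropy numbers, optimal rate.

**Mathematics Subject Classification:** 47J25, 47H09, 49J40, 41A46.

## 1. Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $B:H_1\to H_2$ is bounded and linear, and $Y$ is a Hausdorff topological vector space. For $i=1,\dots,N$, the sets $K_i\subseteq H_1$ and $Q_i\subseteq H_2$ are nonempty, closed and convex, and $P_i\subseteq Y$ is a closed convex cone. We put $K=\bigcap_iK_i$ and write $L(H,Y)$ for the continuous linear mappings from $H$ to $Y$.

Vector variational inequalities go back to Giannessi [9]. Given $A_i:K_i\to L(H_1,Y)$ and $\phi_i:K_i\times K_i\to Y$, the *mixed vector variational inequality problem* (MVVIP) asks for $x^*\in K_i$ with
$$\langle A_ix^*,y-x^*\rangle+\phi_i(y,x^*)-\phi_i(x^*,x^*)\in P_i\quad\forall y\in K_i.\tag{1.1}$$
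Its *split* form, modelled on Censor, Gibali and Reich [4], also involves $T_i:Q_i\to L(H_2,Y)$ and $\psi_i:Q_i\times Q_i\to Y$. It requires that $y^*=Bx^*$ lie in $Q_i$ and satisfy
$$\langle T_iy^*,y-y^*\rangle+\psi_i(y,y^*)-\psi_i(y^*,y^*)\in P_i\quad\forall y\in Q_i.\tag{1.2}$$
For $G_i:H_1\to2^{H_1}$, Censor *et al.* [5] studied systems of *multivalued variational inequalities*
$$\exists g_i\in G_i(x^*):\quad\langle g_i,y-x^*\rangle\ge0\quad\forall y\in K_i.\tag{1.3}$$
Finally, nonexpansive mappings $S_i:K_i\to H_1$ give the *fixed point problems*
$$S_ix^*=x^*.\tag{1.4}$$
Let $\Gamma$ be the set of $x^*\in K$ that satisfy (1.1)–(1.4) for every $i$.

Djafari-Rouhani, Kazmi and Farid [7, Theorem 4.1], extending [5] and Nadezhkina and Takahashi [21], proved that a hybrid extragradient scheme started at $x$ converges strongly to the metric projection $P_\Gamma x$. Besides monotonicity and continuity, they assume compact sets, cones with interior, Lipschitz mappings $G_i$, and a proper quasiconvexity condition that serves to construct a vector resolvent. Related vector schemes are due to Shan and Huang [24] and, in Banach spaces, to Mewomo and Oyewole [19].

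The theorem in [7] has no rate. The usual Fejér estimates for common solution problems give residuals $O(n^{-1/2})$ and make no use of compactness. The $O(1/n)$ bound for Halpern's iteration [13] concerns a single self-mapping, and the centre of gravity method [12] requires finite dimension. Recently, Bullins *et al.* [2] and Martínez-Rubio and Guzmán [17] showed that small feasible sets speed up convex minimization, with rates that are sharp up to logarithmic factors. See also Loginov *et al.* [15].

Motivated by these works, we improve [7, Theorem 4.1] in three ways.

1. We obtain strong convergence to $P_\Gamma x$ without compactness or proper quasiconvexity. The cones need no interior when $Y$ is locally convex, and maximal monotonicity replaces the Lipschitz condition.
2. We bound the residual in terms of the entropy numbers of $K$. When these are $O(k^{-\alpha})$, the bound is $O(n^{-\alpha-1/2})$, with an extra factor $\ln n$ only at $\alpha=1/2$.
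3. For every $\alpha>0$ we prove a worst-case lower bound of the same order for all deterministic methods, within the hypotheses of [7]. At $\alpha=1/2$, we exhibit two sets with equivalent entropy numbers whose optimal rates differ by a factor of order $\ln n$.

Our rates concern the residual (3.3), not the distance to $P_\Gamma x$. They count evaluations of the problem data, not arithmetic operations.

The alternation between constraint cuts and objective cuts, and the method of resisting oracles, are classical [22]. Intrinsic volumes and volumes of parallel bodies have served as potentials in search problems [10, 23]. We use the related Wills functional and estimate it by coverings, as Mourtada [20] does. The set that forces the logarithm comes from an operator of Lifshits [14].

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\mathbb B(x,R)$ for a closed ball, and $P_D$, $N_D$ for the metric projection and normal cone of a closed convex set $D$.

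We use the following facts from [1]. If $U:H\to H$ is nonexpansive, then $\operatorname{Fix}U$ is closed and convex, and $y_n\rightharpoonup y$, $y_n-Uy_n\to0$ imply $Uy=y$ (demiclosedness). For $p\in\operatorname{Fix}U$,
$$\langle y-Uy,y-p\rangle\ge\tfrac12\|y-Uy\|^2,\tag{2.1}$$
and $\frac12$ may be replaced by $1$ if $U$ is firmly nonexpansive.

**Lemma 2.1.** [6] *Let $D\subseteq H$ be nonempty, closed and convex. Let $f:D\times D\to\mathbb R$ satisfy $f(u,u)=0$ and $f(u,y)+f(y,u)\le0$. Assume that $f(u,\cdot)$ is convex and lower semicontinuous, and that $f(\cdot,y)$ is upper semicontinuous on segments. Then for each $z\in H$ there is exactly one $u=Jz\in D$ with*
$$f(u,y)+\langle y-u,u-z\rangle\ge0\quad\forall y\in D.$$
*The mapping $J$ is firmly nonexpansive, and $\operatorname{Fix}J=\{u\in D:f(u,\cdot)\ge0\}$.*

**Lemma 2.2.** (Grünbaum's inequality; see [16]) *For a log-concave probability density on a Euclidean space, every closed half-space containing the centroid has probability at least $\exp(-1)$.*

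**Definition 2.1.** Let $D\subseteq H$ be nonempty and bounded. The *entropy number* $\varepsilon_k=\varepsilon_k(D)$ is the infimum of those $r$ for which $2^{k-1}$ balls of radius $r$ cover $D$. The *width* $d_k=d_k(D)$ is the infimum of $\sup_{y\in D}\operatorname{dist}(y,E)$ over affine subspaces $E$ of dimension at most $k$. Put
$$\omega_m(D)=\min\left\{\frac1m\sum_{k=1}^m\frac{\varepsilon_k}{\sqrt k},\ \ \frac1m\sum_{k=1}^\infty\frac{\min\{\varepsilon_k,\varepsilon_m\}}{\sqrt k},\ \ \frac{\varepsilon_m+d_m}{\sqrt m}\right\}.\tag{2.2}$$

All three expressions are nonincreasing in $m$ and nondecreasing in $D$. Moreover,
$$\varepsilon_m/\sqrt m\le\omega_m(D)\le2\varepsilon_1/\sqrt m,\tag{2.3}$$
and $\omega_m(D)=o(m^{-1/2})$ when $D$ is compact.

A *compact ellipsoid* is a set $D=\{\sum t_ka_ku_k:\sum t_k^2\le1\}$, where $(u_k)$ is orthonormal, $a_1>0$, and $(a_k)$ is nonincreasing with limit $0$. By [3, Proposition 1.3.2],
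$$a_m/2\le\varepsilon_m(D)\le6\sup_k\,(2^{1-m}a_1\cdots a_k)^{1/k}.\tag{2.4}$$
In particular, $a_k=k^{-\alpha}$ gives $\varepsilon_m(D)\asymp m^{-\alpha}$.

Let $Z$ be a nonempty bounded subset of a finite-dimensional subspace $E$, and let $g$ be a standard Gaussian vector in $E$. The *Wills functional* and *Gaussian width* of $Z$ are
$$W(Z)=(2\pi)^{-\dim E/2}\int_E\exp\left(-\tfrac12\operatorname{dist}(y,Z)^2\right)dy,\qquad\gamma(Z)=\mathbb E\sup_{z\in Z}\langle g,z\rangle.$$
Neither depends on $E$. The functional $W$ is monotone and subadditive under unions, and $\gamma(\operatorname{conv}Z)=\gamma(Z)$.

**Lemma 2.3.** (McMullen [18], see also [20]; Dudley [8]) *There is an absolute constant $c_1\ge1$ such that*
$$\ln W(Z)\le\gamma(Z)\le c_1\sum_{k\ge1}\varepsilon_k(Z)/\sqrt k.$$

We fix $c_0=4c_1$. The next lemma provides the finite-dimensional models of $K$ used by our scheme.

**Lemma 2.4.** *Let $D$ be bounded, closed and convex, with more than one point. Let $m\ge1$ and $\sigma\ge c_0\omega_m(D)$. Then there is a nonempty, finite-dimensional, compact convex set $L$ such that*
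$$\ln W(L/\sigma)+\frac{\operatorname{dist}(p,L)^2}{2\sigma^2}\le2m\quad\forall p\in D.\tag{2.5}$$

*Proof.* Write $\omega=\omega_m(D)$. Since $D$ contains a segment, $0<\varepsilon_m\le\sqrt m\,\omega$. Cover $D$ by $2^{m-1}$ balls of radius $2\varepsilon_m$. Applying $P_D$, we may take their centres in $D$. We distinguish cases according to which expression attains the minimum in (2.2).

*First expression.* Let $Z$ be the set of centres and $L=\operatorname{conv}Z$. We have $\varepsilon_k(Z)\le\varepsilon_k(D)$, and $\varepsilon_k(Z)=0$ for $k\ge m$. Hence $\ln W(L/\sigma)\le c_1m\omega/\sigma\le m/4$. The second term of (2.5) is at most $2\varepsilon_m^2/\sigma^2\le m/8$.

*Second expression.* The series converges, so $D$ is compact. Let $L$ be the convex hull of a finite $\sigma$-net in $D$. The covering divides $L$ into at most $2^{m-1}$ sets $Z$ with $\varepsilon_k(Z)\le2\min\{\varepsilon_k,\varepsilon_m\}$. Each has $\gamma(Z)\le2c_1m\omega\le m\sigma/2$. By subadditivity, the left side of (2.5) is at most $m\ln2+m/2+1/2\le2m$.

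*Third expression.* Choose an affine subspace $E$ of dimension at most $m$ with $\operatorname{dist}(p,E)\le\varepsilon_m+d_m=\sqrt m\,\omega$ on $D$. Let $L$ be the closure of $P_E(D)$. It is covered by $2^{m-1}$ balls of $E$ of radius $2\varepsilon_m$, each of Gaussian width at most $2\varepsilon_m\sqrt m\le m\sigma/2$. The left side of (2.5) is at most $m\ln2+m/2+m/32\le2m$. ∎

## 3. Mixed vector variational inequality problems

Let $D\subseteq H$ be nonempty, closed and convex, and let $C\subseteq Y$ be a closed convex cone. For $A:D\to L(H,Y)$ and $\phi:D\times D\to Y$, we seek $u\in D$ with
$$F(u,y):=\langle Au,y-u\rangle+\phi(y,u)-\phi(u,u)\in C\quad\forall y\in D.\tag{3.1}$$
A nonempty set $\Xi$ of continuous linear functionals *describes* $C$ if $C=\{v:\xi(v)\ge0\ \forall\xi\in\Xi\}$. In a locally convex space, the dual cone $C^*$ always describes $C$.

**Assumption 3.1.** A set $\Xi$ describing $C$ is given, and for all $u,y\in D$ and $\xi\in\Xi$:

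1. $\langle Au-Ay,u-y\rangle\in C$ and $\phi(u,u)-\phi(u,y)-\phi(y,u)+\phi(y,y)\in C$;
2. $\xi\circ\phi(\cdot,u)$ is convex and lower semicontinuous;
3. $\xi\circ F(\cdot,y)$ is upper semicontinuous on segments.

**Theorem 3.1.** (i) *Under Assumption 3.1, each $\xi\circ F$ has a firmly nonexpansive resolvent $J_\xi$ as in Lemma 2.1. The solution set of (3.1) is $\bigcap_{\xi\in\Xi}\operatorname{Fix}J_\xi$.*

(ii) *If $C\ne Y$, $e\in\operatorname{int}C$ and $r>0$, then $\Xi=\{\xi\in C^*:\xi(e)=r\}$ describes $C$. Under Assumption 3.1 for this $\Xi$, a point $u\in D$ satisfies*
$$F(u,y)+\frac er\langle y-u,u-z\rangle\in C\quad\forall y\in D\tag{3.2}$$
*if and only if $J_\xi z=u$ for all $\xi\in\Xi$.*

*Proof.* (i) Condition 1 gives $F(u,y)+F(y,u)\in-C$, so Lemma 2.1 applies to $\xi\circ F$. The second assertion holds because $\Xi$ describes $C$.

(ii) Let $v\notin C$. Since $C$ is closed, $v+te\notin C$ for some $t>0$. Separating this point from $\operatorname{int}C$ gives $\xi\in C^*\setminus\{0\}$ with $\xi(v+te)\le0$. As $\xi(e)>0$, we get $\xi(v)<0$, and we may normalize so that $\xi(e)=r$. Thus $\Xi$ describes $C$. Applying its elements to (3.2) proves the equivalence. ∎

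**Remark 3.1.** Relation (3.2) defines the vector resolvent of [7]. By (ii), it exists only when all the scalar resolvents coincide.

For example, take $D=[-1,1]$, $C=\mathbb R^2_+$, $\phi=0$ and $\langle Au,h\rangle=(uh,u^3h)$. Assumption 3.1 holds, and $0$ solves (3.1). For $0<z<1$, however, (3.2) requires
$$u+ru/e_1=z=u+ru^3/e_2.$$
This is impossible for small $z$, whatever $e$ and $r$ are. So this problem lies outside the scope of [7], while Theorem 4.1 below covers it.

We return to (1.1)–(1.4).

**Assumption 3.2.** For each $i$, both $(A_i,\phi_i,K_i)$ and $(T_i,\psi_i,Q_i)$ satisfy Assumption 3.1 with a set $\Xi_i$ describing $P_i$. The operator $G_i+N_{K_i}$ is maximal monotone, and $S_i$ is nonexpansive. Finally, $\Gamma\ne\emptyset$.

Let $J_{i,\xi}$ and $J'_{i,\xi}$ be the scalar resolvents for (1.1) and (1.2). Fix $\lambda>0$ and $\kappa\in(0,1)$, and put $\Pi_i=(I+\lambda(G_i+N_{K_i}))^{-1}$. The *residual* of $y\in H_1$ is
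$$\rho(y)=\max_i\max\Big\{\sup_{\xi\in\Xi_i}\|y-J_{i,\xi}y\|,\ \sup_{\xi\in\Xi_i}\|By-J'_{i,\xi}By\|,\ \|y-\Pi_iy\|,\ \|y-S_iP_{K_i}y\|\Big\}.\tag{3.3}$$
It is finite because $\Gamma\neq\emptyset$. An *evaluation* at $y$ computes, for each $i$:

- (a) one value $J_{i,\xi}y$ that realizes at least half of the first supremum;
- (b) one value $J'_{i,\xi}By$ that realizes at least half of the second;
- (c) a pair $u\in K_i$, $v\in(G_i+N_{K_i})u$ with $\|\lambda v+u-y\|\le\kappa\|y-u\|$;
- (d) the value $S_iP_{K_i}y$.

The error criterion in (c) is that of Solodov and Svaiter [25]. It can always be met with $u=\Pi_iy$. Put
$$\theta=\frac{1-\kappa}{4\max\{1,\|B\|\}}.$$

**Lemma 3.1.** *Let Assumption 3.2 hold.*

(i) *$\Gamma$ is closed and convex. If $y_n\rightharpoonup y$ and $\rho(y_n)\to0$, then $y\in\Gamma$.*

(ii) *An evaluation at $y$ yields a number $h(y)\ge\theta\rho(y)$ and, if $h(y)>0$, a unit vector $w(y)$ with*
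$$\langle w(y),y-p\rangle\ge h(y)\quad\forall p\in\Gamma.$$

*Proof.* (i) The set $\operatorname{Fix}\Pi_i\subseteq K_i$ is the solution set of (1.3). Hence $y\in\Gamma$ exactly when $y$ is fixed by all $J_{i,\xi}$, $\Pi_i$ and $S_iP_{K_i}$, and $By$ is fixed by all $J'_{i,\xi}$. These mappings are nonexpansive and $B$ is weakly continuous, so the facts in Section 2 apply.

(ii) Each of (a)–(d) gives a vector $q$ and a number $s\ge0$ with $\langle q,y-p\rangle\ge s$ on $\Gamma$:

| Case | $q$ | $s$ |
|---|---|---|
| (a) | $y-J_{i,\xi}y$ | $\Vert q\Vert^2$ |
| (b) | $B^*(By-J'_{i,\xi}By)$ | $\Vert By-J'_{i,\xi}By\Vert^2$ |
| (c) | $v$ | $\langle v,y-u\rangle$ |
| (d) | $y-S_iP_{K_i}y$ | $\Vert q\Vert^2/2$ |

Cases (a), (b) and (d) follow from (2.1). In case (c), monotonicity gives $\langle v,u-p\rangle\ge0$. Since $u=\Pi_i(u+\lambda v)$, we also have
$$\lambda s\ge(1-\kappa)\|y-u\|^2,\qquad\lambda\|v\|\le2\|y-u\|,\qquad\|y-\Pi_iy\|\le2\|y-u\|.$$

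In every case, $s=0$ forces the corresponding term of (3.3) to vanish. If $s>0$, then $q\ne0$, and $s/\|q\|$ is at least $\theta$ times that term. Let $h(y)$ be the largest of these ratios and $w(y)$ the corresponding $q/\|q\|$. If all $s$ vanish, put $h(y)=0$. ∎

## 4. Main result

We exclude the trivial case in which $K$ is a single point.

**Theorem 4.1.** *Let Assumption 3.2 hold, let $x\in H_1$, and let $R_0>\operatorname{dist}(x,K)$. Starting with $m=1$ and $R=R_0$, repeat the following cycle.*

*Step 1. Put $D=K\cap\mathbb B(x,R)$ and $\sigma=c_0\omega_m(D)$. Choose $L$ as in Lemma 2.4.*

*Step 2. For $t=1,\dots,16m$, let $E_t=\operatorname{span}(L\cup\{w_1,\dots,w_{t-1}\})$ and*
$$V_t(y)=\frac{\operatorname{dist}(y,L)^2}{2\sigma^2}+\sum_{s<t}\exp\frac{\langle w_s,y-y_s\rangle}{\sigma},\qquad y_t=\frac{\int_{E_t}y\exp(-V_t(y))\,dy}{\int_{E_t}\exp(-V_t(y))\,dy}.\tag{4.1}$$
*Make an evaluation at $y_t$. If $h(y_t)\ge3\sigma$, put $w_t=w(y_t)$. Otherwise call $y_t$ a candidate, and choose a unit vector $w_t$ with $\langle w_t,y_t-x\rangle=\|y_t-x\|$.*

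*Step 3. If some candidate lies in $\mathbb B(x,R+3\sigma)$, accept a candidate nearest to $x$ and double $m$. Otherwise double $R$.*

*Let $x^n$ be the latest accepted point after $n$ evaluations, with $x^n=x$ before the first acceptance. Then $x^n$ converges strongly to $P_\Gamma x$.*

*Moreover, let $\nu\ge0$ be the least integer with $2^\nu R_0\ge\operatorname{dist}(x,\Gamma)$, and put $D_*=K\cap\mathbb B(x,2^\nu R_0)$. Whenever $k=\lfloor n/(32(\nu+2))\rfloor\ge1$,*
$$\rho(x^n)\le\frac{3c_0}{\theta}\,\omega_k(D_*),\qquad\|x^n-x\|\le\operatorname{dist}(x,\Gamma)+3c_0\,\omega_k(D_*).\tag{4.2}$$

*Proof.* Put $p=P_\Gamma x$ and $d=\|p-x\|$. Since $R>\operatorname{dist}(x,K)$, the set $D$ has more than one point, so $\sigma>0$. The integrals in (4.1) converge because $L$ is bounded and $E_t$ is finite-dimensional. Thus the scheme is well defined. The rest of the argument consists of four claims.

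**Claim 4.1.** In a cycle with $R\ge d$, some $t$ satisfies $\langle w_t,y_t-p\rangle<3\sigma$.

*Proof.* By scaling, assume $\sigma=1$. Let $E$ be spanned by $L$, $p$ and all the $w_t$ of the cycle. For $y'\in E_t$ and $y''\in E\ominus E_t$,
$$V_t(y'+y'')=V_t(y')+\|y''\|^2/2.$$
Hence $y_t$ is also the centroid of the log-concave probability measure $\mu_t$ on $E$ with density proportional to $\exp(-V_t)$.

For $1\le t\le16m+1$, put $Z_t=(2\pi)^{-\dim E/2}\int_E\exp(-V_t)$, so that $Z_1=W(L)$. By Lemma 2.2, the half-space $\langle w_t,y-y_t\rangle\ge0$ has $\mu_t$-measure at least $\exp(-1)$. The positive function $V_{t+1}-V_t$ is at least $1$ there. Therefore
$$Z_{t+1}/Z_t\le1-\exp(-1)+\exp(-2)<\exp(-1/4),$$
and
$$\ln Z_{16m+1}\le\ln W(L)-4m.\tag{4.3}$$

Let $g$ be a standard Gaussian vector in $E$. Then
$$Z_{16m+1}=\mathbb E\exp\big(\|g\|^2/2-V_{16m+1}(p+g)\big).$$
Jensen's inequality and the bound $\operatorname{dist}(p+g,L)\le\|p-P_Lp+g\|$ give
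$$\ln Z_{16m+1}\ge-\tfrac12\operatorname{dist}(p,L)^2-\sum_{t=1}^{16m}\exp\left(\tfrac12-\langle w_t,y_t-p\rangle\right).\tag{4.4}$$
If the claim failed, the sum would be at most $16m\exp(-5/2)<2m$. Then (4.3) and (4.4) would give $\ln W(L)+\frac12\operatorname{dist}(p,L)^2>2m$. Since $p\in D$, this contradicts (2.5).

**Claim 4.2.** Every cycle with $R\ge d$ ends in acceptance. Every accepted point $z$ satisfies $\theta\rho(z)\le3\sigma$ and $\|z-x\|\le d+3\sigma$.

*Proof.* Let $R\ge d$ and take $t$ from Claim 4.1. By Lemma 3.1(ii), $h(y_t)\ge3\sigma$ is impossible. So $y_t$ is a candidate, and
$$\|y_t-x\|=\langle w_t,y_t-p\rangle+\langle w_t,p-x\rangle<3\sigma+d.$$
This proves acceptance and the distance bound. If $R<d$, the distance bound follows from the test in Step 3. Finally, every candidate satisfies $\theta\rho(z)\le h(z)<3\sigma$.

**Claim 4.3.** The estimates (4.2) hold.

*Proof.* By Claim 4.2, $R$ is doubled at most $\nu$ times, so $D\subseteq D_*$ always. Let $m$ be the parameter of the cycle that contains evaluation $n+1$.

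The earlier successful cycles used $16(m-1)$ evaluations, and the unsuccessful ones used at most $16\nu m$. Hence $n<16(\nu+2)m$, which gives $m/2>k\ge1$. Thus $x^n$ was accepted in a cycle with parameter $m/2$, and in that cycle $\sigma\le c_0\omega_k(D_*)$. Now apply Claim 4.2.

**Claim 4.4.** $x^n\to p$.

*Proof.* By (2.3) and (4.2), $\rho(x^n)\to0$ and $\limsup\|x^n-x\|\le d$. By Lemma 3.1(i), every weak cluster point lies in $\Gamma\cap\mathbb B(x,d)=\{p\}$. Hence $x^n-x\rightharpoonup p-x$. The norms converge as well, so the convergence is strong. ∎

The first corollary recovers the problem class of [7].

**Corollary 4.1.** *Under the hypotheses of [7, Theorem 4.1], Assumption 3.2 holds. Hence the sequence of Theorem 4.1 converges strongly to $P_\Gamma x$, and $\rho(x^n)=o(n^{-1/2})$.*

*Proof.* Choose $\Xi_i$ as in Theorem 3.1(ii). Condition 1 of Assumption 3.1 is assumed in [7]. Condition 2 follows from the cone-convexity and continuity of $\phi_i$ and $\psi_i$ assumed there. It is also assumed there that the left side of (3.2) is lower cone-continuous in $u$. Its image under $\xi$ is then upper semicontinuous, which gives condition 3.

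In [7], $G_i$ is monotone and Hausdorff–Lipschitz on all of $H_1$. Such a mapping is single-valued (cf. [11]). Indeed, let $g,g'\in G_i(y)$ and choose $g_t\in G_i(y+t(g-g'))$ with $g_t\to g'$ as $t\downarrow0$. Monotonicity gives $\langle g_t-g,g-g'\rangle\ge0$, so $g=g'$. Thus $G_i$ is continuous, monotone and everywhere defined, and $G_i+N_{K_i}$ is maximal monotone [1].

Since $K$ is compact, $\omega_k(D_*)=o(k^{-1/2})$. ∎

In this setting an evaluation needs no more calls to the data than an iteration in [7]. By Theorem 3.1(ii), (a) and (b) are values of the two vector resolvents. If $\lambda\operatorname{Lip}(G_i)\le\kappa$, then (c) is supplied by Tseng's step [26]:
$$u=P_{K_i}(y-\lambda G_iy),\qquad v=G_iu-G_iy+(y-u)/\lambda.$$

**Corollary 4.2.** *In Theorem 4.1, suppose that $K\subseteq\mathbb B(x,R_0)$ and $n\ge64$.*

(i) *If $\varepsilon_k(K)\le ak^{-\alpha}$ for all $k$, where $a,\alpha>0$, then*
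$$\rho(x^n)\le\frac{C_\alpha a}{\theta}\begin{cases}n^{-\alpha-1/2},&\alpha\ne1/2,\\ n^{-1}\ln n,&\alpha=1/2,\end{cases}$$
*where $C_\alpha$ depends only on $\alpha$.*

(ii) *If $K$ is a compact ellipsoid, then $\rho(x^n)\le C\theta^{-1}\varepsilon_{\lfloor n/64\rfloor}(K)/\sqrt n$, with an absolute constant $C$.*

*Proof.* Here $\nu=0$ and $D_*=K$. For (i), use the first expression in (2.2) when $\alpha\le1/2$, and the second when $\alpha>1/2$. For (ii), use the third, together with $d_m\le a_m\le2\varepsilon_m$. ∎

**Remark 4.1.** The scheme of [7] does not achieve these rates. Let $N=1$, let $K=Q_1$ be the unit disc in $\mathbb C$, and take $B=I$, $x=1$ and $S_1y=\exp(2\mathrm i/n)y$. Let the other mappings and the averaging parameters be zero.

By induction, for $1\le k\le n$ the $k$-th iterate of [7] is the projection of $1$ onto the half-plane $\operatorname{Im}(z\exp(-\mathrm ik/n))\ge0$. Indeed, this projection is $\cos(k/n)\exp(\mathrm ik/n)$, which also lies in the preceding half-plane. The $n$-th residual is therefore $2\cos(1)\sin(1/n)$, of order $1/n$. On the same disc, Corollary 4.2(ii) gives an exponentially decreasing bound, uniformly in $S_1$.

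**Remark 4.2.** Our scheme does not use $\|B\|$. In Step 1, $K$ may be replaced by any closed convex set with more than one point that is known to contain $P_\Gamma x$. The centroids are finite-dimensional integrals that require no further evaluations, but their dimension can be large.

## 5. Optimality of the rates

Let $K\subseteq H_1$ be compact and convex, and suppose that some unit vector $u_*$ is orthogonal to $K$. Take $N=1$, $H_2=H_1$, $B=I$, $K_1=Q_1=K$, $Y=\mathbb R$ and $P_1=[0,\infty)$. Let $A_1,T_1,\phi_1,\psi_1,G_1$ vanish. The only unknown is a nonexpansive mapping $S:K\to H_1$ with a fixed point. These problems satisfy the hypotheses of [7, Theorem 4.1], and
$$\rho(z)=\max\{\operatorname{dist}(z,K),\|z-SP_Kz\|\}.$$

Consider deterministic methods that know $K$, evaluate $S$ at $n$ adaptively chosen points of $K$, and return any $z\in H_1$. Let $\rho_n^*(K)$ be the infimum, over these methods, of the worst-case value of $\rho(z)$.

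**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold for $n\ge64$.*

(i) *Every compact ellipsoid $K\perp u_*$ satisfies*
$$c\,\frac{\varepsilon_{5n+6}(K)}{\sqrt n}\le\rho_n^*(K)\le C\,\frac{\varepsilon_{\lfloor n/64\rfloor}(K)}{\sqrt n}.$$

(ii) *If $\dim H_1=\infty$, there is a compact convex set $K\perp u_*$, independent of $n$, with $\varepsilon_k(K)\asymp k^{-1/2}$ and*
$$c\,\frac{\ln n}n\le\rho_n^*(K)\le C\,\frac{\ln n}n.$$

*Consequently, for every $\alpha>0$, the order in Corollary 4.2(i) is optimal among deterministic methods, in the worst case over the sets allowed there.*

The proof rests on a lemma that turns a maximum of affine functions into a nonexpansive mapping.

**Lemma 5.1.** *Let $K'\subseteq K$ be nonempty, closed and convex, and let $\beta,\eta>0$. Suppose that a rule receives at least $n+1$ points $y_1,y_2,\ldots\in K'$, one at a time. After each point it extends a finite list of affine functions $f_j$ with gradients $w_j\perp u_*$. Let $b_t$ be the maximum at $y_t$ of the list just after $y_t$ is processed. Assume that, for every choice of the points:*

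- (A) *$b_t\ge\eta$ for all $t$;*
- (B) *every function appended after step $t$ is at most $b_t$ at $y_t$;*
- (C) *some $p\in K'$ satisfies $f_j(p)\le0$ for all $j$;*
- (D) *$\|\sum\tau_jw_j\|^2\le\beta^2\sum\tau_j^2$ for all real $\tau_j$.*

*Then $\rho_n^*(K)\ge\eta/(2\beta)$.*

*Proof.* Dividing the functions by $\beta$, we may assume $\beta=1$. Given a list $f_1,\dots,f_q$, put
$$M_0=0,\qquad M_j=\max\{M_{j-1},f_j\},\qquad\delta_j=M_j-M_{j-1}=(f_j-M_{j-1})_+,$$
and define
$$Uy=y-\sum_{j=1}^q\delta_j(y)w_j+M_q(y)u_*,\qquad y\in K'.$$

Let $\Delta$ denote the difference of values at two points of $K'$. The positive part is firmly nonexpansive on $\mathbb R$, so $\Delta\delta_j(\Delta f_j-\Delta M_{j-1})\ge(\Delta\delta_j)^2$. Equivalently,
$$2\Delta\delta_j\,\Delta f_j\ge(\Delta\delta_j)^2+(\Delta M_j)^2-(\Delta M_{j-1})^2.$$
Summing over $j$ and using (D), we obtain
$$\|\Delta U\|^2\le\|\Delta y\|^2-2\sum_j\Delta\delta_j\,\Delta f_j+\sum_j(\Delta\delta_j)^2+(\Delta M_q)^2\le\|\Delta y\|^2.$$
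Thus $U$ is nonexpansive. Appending a function $f$ with $f(y)\le M_q(y)$ does not change $Uy$.

Now run any method. When it queries $z_t$, pass $y_t=P_{K'}z_t$ to the rule and answer $Uy_t$, computed from the current list. When it returns $z$, pass $y_{n+1}=P_{K'}P_Kz$ to the rule.

Let $S=UP_{K'}$, where $U$ is built from the resulting list. By (B), $S$ agrees with all the answers. By (C), it has a fixed point. Finally, (A) gives
$$\eta\le\langle SP_Kz-P_Kz,u_*\rangle\le2\rho(z).\qquad∎$$

*Proof of Theorem 5.1.* The upper bounds follow from Corollary 4.2 with $\kappa=1/2$. The final assertion follows from (ii) when $\alpha=1/2$, and otherwise from (i) with $a_k=k^{-\alpha}$. Two claims remain.

**Claim 5.1.** The lower bound in (i) holds.

*Proof.* We adapt the nested boxes of [22]. Put $r=\varepsilon_{5n+6}(K)/7$. By (2.4),
$$\sum_{a_k\ge r}\log_{32}(a_k/r)\ge n+1.$$
For $a_k\ge r$, let $\ell_k=\lfloor\log_{32}(a_k/r)\rfloor$. Keep at most $n+1$ of these indices, in such a way that $\sum(\ell_k+1)\ge n+1$. Put $v_j=32^jr/\sqrt{n+1}$. With the sum taken over the retained indices, the box
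$$K'=\Big\{\sum t_ku_k:|t_k|\le v_{\ell_k}\Big\}$$
lies in $K$.

*The rule.* We maintain an interval for each coordinate, initially $[-v_{\ell_k},v_{\ell_k}]$, and run stages $j=\max\ell_k,\dots,1,0$. Index $k$ is *active* in stage $j$ if $j\le\ell_k$. For an active $k$, let $\zeta_k^j$ be the increasing affine function of the $k$-th coordinate that maps its interval at the start of the stage onto $[-1,1]$.

At the start of stage $j$, append $v_j(\pm\zeta_k^j-1)$ for all active $k$. On receiving $y$, choose an active index $k$, not yet used in this stage, that maximizes $|\zeta_k^j(y)|$. Choose a sign $s$ with $s\zeta_k^j(y)\ge0$ and append $v_j(s\zeta_k^j+\frac12)$. Shrink the interval to $\{-1\le s\zeta_k^j\le-\frac12\}$. The stage ends when all active indices are used. In total the rule processes $\sum(\ell_k+1)\ge n+1$ points.

*Conditions (A), (C), (D).* Condition (A) holds with $\eta=v_0/2$, and any point of the final box gives (C). The slope of $v_j\zeta_k^j$ is $8^{j-\ell_k}$, and each active coordinate contributes three functions per stage. The squared slopes in one coordinate thus sum to less than $4$, so (D) holds with $\beta=2$.

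*Condition (B).* Let $y$ arrive in stage $j$, and let $b\ge v_j/2$ be the resulting maximum. Later functions of this stage are at most $b$ at $y$, by the choice of $k$.

Since $\zeta_k^{l-1}=4\zeta_k^l\pm3$, the quantity $v_l(|\zeta_k^l(y)|+1)$ decreases by a factor of at least $8$ from each stage to the next. It bounds the values at $y$ of the functions of stage $l$ in coordinate $k$. If $k$ is active in stage $j$, its value at $l=j$ is at most $b+2v_j\le5b$, so it is below $b$ in all later stages. If $k$ is not yet active, its first value is at most $2v_{\ell_k}\le v_j/16\le b$, because $y\in K'$.

Lemma 5.1 now gives $\rho_n^*(K)\ge r/(8\sqrt{n+1})$.

**Claim 5.2.** There is a set with the entropy numbers and the lower bound stated in (ii).

*Proof.* Index an orthonormal family $(u_v)$, orthogonal to $u_*$, by the nodes of the infinite binary tree. Write $|v|$ for the depth of $v$. A *flow* is a nonnegative function $\mu$ on the nodes that equals $1$ at the root and whose value at each node is the sum of its values at the two children. Put
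$$K=\Big\{\sum_v\frac{\mu(v)}{1+|v|}\,u_v:\ \mu\text{ is a flow}\Big\}.$$

This set is closed and convex. It lies in the closed absolutely convex hull of the vectors $\sum_{v\preceq t}u_v/(1+|v|)$, where $t$ is any node and the sum runs along the path from the root to $t$. Lifshits [14, Theorem 2] proved that this hull has entropy numbers $O(k^{-1/2})$. Conversely, $2^k$ flows along branches through different nodes of depth $k$ give points at mutual distance at least $\sqrt{2/(k+1)}$. So $K$ is compact and $\varepsilon_k(K)\asymp k^{-1/2}$.

We apply Lemma 5.1 with $K'=K$, regarding $\mu(v)=(1+|v|)\langle y,u_v\rangle$ as a linear function of $y$.

*The rule.* Fix an integer $q\ge1$. Choose $4^q$ distinct nodes of depth $4^q$, and extend each by a downward path to depth $4^{q+1}$. Call these disjoint paths *threads*, and their last nodes *tips*.

There are phases $j=q+1,\dots,2q$. Phase $j$ starts with a set $I_j$ of $m_j=4^{2q+1-j}$ live threads whose tips have depth $4^j$. For $i\in I_j$, let $U_i^j$ be the mean of $\mu(v)$ over the nodes of thread $i$ with $4^{j-1}<|v|\le4^j$. Put
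$$\Phi_i^j=U_i^j+\frac1{2m_j}\Big(1-\sum_{l\in I_j}U_l^j\Big).$$
On receiving $y$, consider the functions
$$4^{-j}\big(\Phi_i^j+\mu(v)-2\mu(v')\big),\tag{5.1}$$
where $i$ is a live thread, $v$ is its tip, and $v'$ is one of the four grandchildren of $v$. Append one that is largest at $y$, and extend that thread to $v'$. If $|v'|=4^{j+1}$, declare the thread dead and also append
$$4^{-j}\Phi_i^j.\tag{5.2}$$
The phase ends when $3m_j/4$ threads have died. The survivors are extended arbitrarily to depth $4^{j+1}$ and form $I_{j+1}$.

A thread dies after $\frac32\,4^j$ moves. Hence each phase processes at least $\frac98m_j4^j\ge4^{2q+1}$ points, and the rule processes at least $q\,4^{2q+1}$ points in all.

*Condition (A).* Let $y$ arrive in phase $j$, and let $b$ be the resulting maximum. Here and in the proof of (B), all functions are evaluated at $y$.

Consider a thread $i$ that is live when $y$ arrives. Let $v$ be its tip at that moment, and let $s$ be the least flow at a grandchild of $v$. Since $4s\le\mu(v)$,
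$$b\ge4^{-j}(\Phi_i^j+\mu(v)-2s)\ge4^{-j}\Phi_i^j.\tag{5.3}$$
For a dead thread of $I_j$, (5.2) also gives $b\ge4^{-j}\Phi_i^j$. Put $\bar U=\max_{i\in I_j}U_i^j$. Since $\sum_lU_l^j\le m_j\bar U$, we obtain
$$b\ge\tfrac12\,4^{-j}\bar U+\eta,\qquad\text{where }\ \eta=\frac{4^{-j}}{2m_j}=\tfrac12\,4^{-2q-1}.\tag{5.4}$$
This proves (A), with $\eta$ independent of $j$.

*Condition (B).* A later function of phase $j$ belongs to a thread $i$ that was live when $y$ arrived. Take $v$ and $s$ as above. If the function is (5.2), or is a move from $v$, it is at most $b$ by (5.3). Otherwise it is a move from a node at or below a grandchild of $v$. The flow at such a node is at most $\mu(v)-3s$, so (5.3) applies again.

Now consider a phase $j'>j$ and a thread $i\in I_{j'}\subseteq I_j$. Flows do not increase along a thread. So every node of this thread at depth at least $4^j$ has flow at most $U_i^j\le\bar U$. In particular, $\Phi_i^{j'}\le\bar U+1/(2m_{j'})$. By (5.4), every function of phase $j'$ is then at most
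$$2\cdot4^{-j'}\bar U+\eta\le\tfrac12\,4^{-j}\bar U+\eta\le b.$$

*Condition (C).* Exactly one thread survives the last phase. Let $p$ correspond to the flow along an infinite branch that contains it. At $p$, this thread has $\Phi_i^j=\mu(v)=\mu(v')=1$, while for every other thread these quantities are zero. So all listed functions vanish at $p$.

*Condition (D).* Suppose that a family consists of mutually orthogonal vectors $z$, each repeated at most $N_z$ times. By the Cauchy–Schwarz inequality, it satisfies (D) with constant $\max_z\sqrt{N_z}\|z\|$. We write the gradients as sums of four such families.

- The gradients of $4^{-j}\mu(v)$ are mutually orthogonal and have norm at most $5$.
- The gradients of $-2\cdot4^{-j}\mu(v')$ are mutually orthogonal and have norm at most $10$.
- The gradients of $4^{-j}U_i^j$ are orthogonal for distinct pairs $(i,j)$. Each has squared norm at most $\frac{16}3\,4^{-j}$ and occurs at most $3\cdot4^j$ times. This gives the constant $4$.
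- The gradients of $-4^{-j}(2m_j)^{-1}\sum_lU_l^j$ are orthogonal for distinct $j$. Each has squared norm at most $\frac43\,4^{-j}/m_j$ and occurs at most $3\cdot4^jm_j$ times. This gives the constant $2$.

By the triangle inequality, (D) holds with $\beta=21$.

*Choice of $q$.* Take the least $q$ with $q\,4^{2q+1}\ge n+1$. Since $n\ge64$, we have $q\ge2$ and
$$(q-1)4^{2q-1}\le n<4^{4q}.$$
Lemma 5.1 yields
$$\rho_n^*(K)\ge\frac{4^{-2q-1}}{84}\ge\frac{q-1}{1344\,n}\ge c\,\frac{\ln n}n.$$
This completes the proof of Theorem 5.1. ∎

**Remark 5.1.** The ellipsoid with $a_k=k^{-1/2}$ and the set of Claim 5.2 have entropy numbers of the same order. Their optimal residuals are of order $1/n$ and $(\ln n)/n$, respectively. Thus the order of the entropy numbers determines the worst-case rate over a class of sets, but it does not determine the rate for an individual set up to constants.

We have not treated randomized methods, or the extension to Banach spaces raised in [7, Remark 4.1].
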